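# A note on the exact termination of the random relaxation algorithm for the linear semi-infinite feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation algorithm with random parameter is known to converge geometrically on full-dimensional linear semi-infinite systems under mild conditions. We study when it reaches a feasible point exactly, and how long this takes. Suppose that the solution set lies between two concentric balls whose radii have ratio $\kappa\ge2$, that the starting point lies in the larger ball, and that each step selects a constraint whose violation is within a factor $M$ of the largest one. Let the parameters be independent copies of a variable $\lambda>0$, which may exceed $2$. If $\mathbb E(\lambda-1)^2\le1$, the worst-case expected number of iterations, taken over all dimensions, lies between constant multiples of $\kappa^2/\mathbb P(\lambda\ge M\kappa^2/2)$ and $\kappa^2/\mathbb P(\lambda\ge 3M\kappa^2/2)$. This worst case is finite for every $\kappa$ if and only if $\lambda$ is unbounded and satisfies the moment condition. For parameters in $[\nu,2]$, with $\nu>0$, we find the best dimension-free rate of convergence. For the uniform distribution on $[\nu,2]$ we prove almost sure termination when $M$ is below an explicit threshold depending on $\kappa$.

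**Keywords:** Linear semi-infinite systems, feasibility problem, relaxation method, random step size, finite termination.

## 1 Introduction

We consider the problem

$$(LFP)\quad\text{Find }x\in\mathbb R^n\text{ such that }a(t)^\top x\ge b(t),\ \forall t\in T,\tag{1}$$

where $T$ is an arbitrary index set and $a(t)\neq0_n$ for all $t$. Its solution set $F$ is assumed throughout to have dimension $n$.

The relaxation method of Agmon [1] and Motzkin and Schoenberg [9] moves the current point towards a violated constraint, by $\lambda$ times the distance to the corresponding hyperplane. For infinite $T$, finding the farthest hyperplane is a global optimization problem, so one settles for a hyperplane whose distance is within a factor $M$ of the supremum. Ferrer, Goberna, González-Gutiérrez and Todorov [4] let the parameter vary. Their extended relaxation algorithm (ERA) converges when $\lambda_r\in[\nu,2]$ [4, Theorem 6]. It converges geometrically if, moreover, $\sup_r\lambda_r<2$ and $\|a(\cdot)\|$ is bounded above and away from zero [4, Theorem 11]. The random version tested there (RASRA) takes $\lambda_r$ uniform on $[\nu,2]$, and is therefore not covered by the second theorem.

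These results do not say whether a feasible point is ever reached. For finite systems, termination holds when $\lambda=2$ [9], and Goffin [5] extended this to fixed parameters close enough to $2$. The reflection method also terminates when the system consists of all the supporting half-spaces of a convex body [9]. For general systems, termination has been obtained by giving up the proportionality between step length and violation. One either prescribes the step lengths, as in perceptron algorithms [2, 11], or adds a slowly decreasing term to them [6, 7, 13]. Rescaling algorithms [8] offer another route. Random parameters larger than $2$ were introduced by Combettes and Madariaga [3], who proved weak, strong and linear convergence results under a condition that reads here $\mathbb E\lambda(2-\lambda)\ge0$, that is, $\mathbb E(\lambda-1)^2\le1$.

In this paper we keep the iteration of [4], with independent parameters drawn from one distribution, and show that occasional long steps make it terminate in a time that does not depend on $n$ or $T$. We measure the conditioning of the problem by a number $\kappa\ge2$ such that, for some $z\in\mathbb R^n$ and $\delta>0$,

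$$B_\delta(z)\subset F\subset B_{\kappa\delta}(z),\qquad x^0\in B_{\kappa\delta}(z).\tag{2}$$

Let $W(\kappa,M)$ be the supremum of the expected number of iterations over all dimensions, all problems satisfying (2), and all admissible ways of selecting the constraints. Our main result states that, if $\mathbb E(\lambda-1)^2\le1$ and $\alpha\in(0,1)$, then

$$\frac{\alpha\kappa^2}{16\,\mathbb P\big(\lambda\ge(1-\alpha)M\kappa^2\big)}\le W(\kappa,M)\le\frac{C_\alpha\kappa^2}{\mathbb P\big(\lambda\ge(1+\alpha)M\kappa^2\big)},\tag{3}$$

where $C_\alpha$ depends only on $\alpha$, and $1/0=+\infty$. If the moment condition fails, then $W(\kappa,M)=+\infty$ for large $\kappa$. We know of no earlier termination bound for identically distributed parameters that is independent of both the dimension and the number of constraints.

We also strengthen [4, Theorem 11] in its original range. We allow $\lambda_r=2$, remove the conditions on $\|a(\cdot)\|$, and obtain the best dimension-free rate. For the uniform distribution on $[\nu,2]$ we obtain almost sure termination whenever (2) holds and $M<1+2\sqrt{\kappa^2-1}/\kappa^2$.

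Section 2 describes the algorithm and recalls two standard estimates. Section 3 proves a counting lemma and deduces the rate of convergence. Section 4 deals with termination, Section 5 contains the lower bounds, and Section 6 gives the conclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B_\delta(z)$ for the closed ball with center $z$ and radius $\delta$. Dividing each constraint by $\|a(t)\|$ changes neither $F$ nor the iterates, so we assume $\|a(t)\|=1$. The function

$$\varphi(x):=\sup_{t\in T}\big(b(t)-a(t)^\top x\big)$$

is finite, convex and $1$-Lipschitz, and $F=\{\varphi\le0\}$. Moreover, $B_\delta(z)\subset F$ if and only if $\varphi(z)\le-\delta$. From now on $\kappa\ge2$ and $M\ge1$.

**Procedure ERA.** Choose $x^0\in\mathbb R^n$. For $r=0,1,\dots$:

1. If $x^r\in F$, stop. Otherwise put $\mu_r:=\varphi(x^r)$.
2. Select $t_r\in T$ such that $\varepsilon_r:=b(t_r)-a(t_r)^\top x^r\ge\mu_r/M$, and put $a_r:=a(t_r)$.
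3. Draw $\lambda_r>0$, and put $s_r:=\lambda_r\varepsilon_r$ and $x^{r+1}:=x^r+s_ra_r$.

The algorithm of [4], run with zero stopping tolerance, satisfies Step 2. For $M=1$ we assume that the supremum is attained. Let $r^*\le+\infty$ be the first $r$ with $x^r\in F$. For $r\ge r^*$ we put $x^r:=x^{r^*}$ and $\mu_r=\varepsilon_r=s_r:=0$, and we keep drawing the parameters. The *remaining length* is $L_r:=\sum_{k\ge r}s_k$. The definition of $\varphi$ gives

$$a_k^\top(y-x^k)\ge\varepsilon_k-\varphi(y)\qquad(k<r^*,\ y\in\mathbb R^n).\tag{4}$$

The information available just before $\lambda_r$ is drawn forms a $\sigma$-algebra $\mathcal F_r$. Thus the selection in Step 2 may depend on the whole past, but not on $\lambda_r$. Our condition on the parameters is that, for some $\nu>0$ and all $r$,

$$\mathbb E[\lambda_r\mid\mathcal F_r]\ge\nu,\qquad\mathbb E[(\lambda_r-1)^2\mid\mathcal F_r]\le1.\tag{H}$$

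Every rule with $\lambda_r\in[\nu,2]$ satisfies (H). We speak of RASRA when each $\lambda_r$ is independent of $\mathcal F_r$ and distributed as a fixed variable $\lambda>0$. In this case (H) holds, with $\nu=\mathbb E\lambda$, if and only if $\mathbb E(\lambda-1)^2\le1$.

The following two lemmas are standard. The first combines the arguments of [3, Theorem 3.2] and [4, Theorem 6].

**Lemma 1** *Assume (H), and let $y$ and $\rho>0$ be $\mathcal F_r$-measurable, with $\varphi(y)\le-\rho$. Then $\|x^k-y\|^2$, $k\ge r$, is a supermartingale, and*

$$\mathbb E[L_r\mid\mathcal F_r]\le\|x^r-y\|^2/(2\rho).$$

*If all the parameters are at most $2$, then $\|x^k-y\|$ is non-increasing and the bound holds for $L_r$ itself.*

**Proof.** By (4),

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\rho s_k+\big((\lambda_k-1)^2-1\big)\varepsilon_k^2.$$

Take conditional expectations, which is unnecessary if $\lambda_k\le2$, and sum over $k$. ■

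**Lemma 2** *If $B_\delta(z)\subset F\subset B_{\kappa\delta}(z)$, then $\|x-z\|\le\kappa(\delta+\varphi(x))$ for all $x\notin F$.*

**Proof.** We may assume that $t:=\kappa\delta/\|x-z\|<1$. The point $z+t(x-z)$ is not interior to $F$, so convexity gives $0\le-(1-t)\delta+t\varphi(x)$. This is the claimed inequality. ■

## 3 Rate of convergence of ERA

Given $B_\delta(z)\subset F$ and $R=\kappa\delta$, let $\sigma$ be the first $r$ such that $x^r\in F$ or $\|x^r-z\|>R$. Put $L^R_r:=\sum_{r\le k<\sigma}s_k$.

**Lemma 3** *Assume (H), and let $\theta:=1-\nu/(2M\kappa^2)$. Then*

$$\mathbb E[L^R_{r+m}\mid\mathcal F_r]\le2\kappa^2\theta^m\mu_r\qquad(r,m\ge0).$$

*If all the parameters belong to $[\nu,2]$, then $L^R_{r+1}\le\theta L^R_r$ for all $r$.*

**Proof.** Put $\ell_r:=\mathbb E[L_r^R\mid\mathcal F_r]$, which vanishes when $r\ge\sigma$. Let $r<\sigma$. If $\mu_r\ge\delta$, Lemma 1 with $y=z$ gives $\ell_r\le\kappa^2\delta/2$. Otherwise take

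$$y:=x^r+\frac{2\mu_r}{\mu_r+\delta}(z-x^r).$$

Then $\varphi(y)\le-\mu_r$ by convexity, and $\|x^r-y\|\le2\kappa\mu_r$. In both cases Lemma 1 yields $\ell_r\le2\kappa^2\mu_r$. Therefore

$$\mathbb E[\ell_{r+1}\mid\mathcal F_r]=\ell_r-\mathbb E[s_r\mid\mathcal F_r]\le\ell_r-\nu\mu_r/M\le\theta\ell_r,$$

and the first assertion follows by iteration. For parameters in $[\nu,2]$, the same computation works without expectations. ■

Lemma 3 also applies to a run restarted at a stopping time. By conditioning on its possible values, $r$ may be taken to be a stopping time too.

The next lemma is the main tool of the paper. It says that the remaining length can exceed $(1+\alpha)\kappa^2\mu_r$ on only boundedly many scales, whatever the dimension and the parameters. Its last step is the double counting familiar from Plotkin's bound [12] and from the perceptron theorem [11].

**Lemma 4** *Let $B_\delta(z)\subset F$, $\alpha\in(0,1)$ and $\eta:=\alpha/(20\kappa^2)$. Suppose that the indices $r_1<\dots<r_J<r^*$ satisfy*

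*(i) $\|x^{r_1}-z\|\le(1+\eta)\kappa\delta$ and $L_{r_1}\le\eta\delta$;*

*(ii) $L_{r_{i+1}}\le\eta L_{r_i}$ for $i<J$;*

*(iii) $L_{r_i}\ge(1+\alpha)\kappa^2\mu_{r_i}$ for $i\le J$.*

*Then $J\le4\kappa^2/\alpha$.*

**Proof.** By (i) the iterates have a limit $\hat x$. The vector $w_i:=(\hat x-x^{r_i})/L_{r_i}$ is an average of the unit vectors $a_k$, $r_i\le k<r^*$, with weights $s_k/L_{r_i}$. In particular $\|w_i\|\le1$.

For $r_1\le k<r^*$, (4) gives $a_k^\top(z-x^{r_1})\ge\delta-\|x^k-x^{r_1}\|\ge(1-\eta)\delta$. Hence $w_i^\top(z-x^{r_1})\ge(1-\eta)\delta$ for all $i$. Together with (i), this yields

$$\Big\|\sum_iw_i\Big\|^2\ge\frac{J^2(1-\eta)^2}{(1+\eta)^2\kappa^2}\ge\frac{J^2(1-4\eta)}{\kappa^2}.\tag{5}$$

Now let $i<j$ and $r_j\le k<r^*$. Taking $y=x^{r_i}$ in (4), we get

$$a_k^\top(\hat x-x^{r_i})\le\mu_{r_i}+\|\hat x-x^k\|\le\mu_{r_i}+L_{r_j}.$$

Averaging over $k$ and using (ii) and (iii), we obtain

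$$w_j^\top w_i\le\frac1{(1+\alpha)\kappa^2}+\eta\le\frac{1-\alpha/2}{\kappa^2}+\eta.$$

Thus the left-hand side of (5) is at most $J+J^2\big((1-\alpha/2)\kappa^{-2}+\eta\big)$. It follows that $1/J\ge\alpha/(2\kappa^2)-5\eta=\alpha/(4\kappa^2)$. ■

**Theorem 5 (Geometric convergence)** *(i) Under (H), almost surely $L_0<+\infty$ and the iterates converge geometrically to some $\hat x\in F$.*

*(ii) Let $\lambda_r\in[\nu,2]$ for all $r$, $B_\delta(z)\subset F$, $\|x^0-z\|\le\kappa\delta$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on $\alpha,\kappa,M$ and $\nu$, such that*

$$\|x^r-\hat x\|\le C\delta\prod_{k<r}\Big(1-\frac{\lambda_k}{(1+\alpha)M\kappa^2}\Big)\qquad(r\ge0).\tag{6}$$

**Proof.** (i) Fix $B_\delta(z)\subset F$. By Lemma 1, the iterates are almost surely bounded, and $\mathbb E\sum_r\mu_r\le(M/\nu)\mathbb EL_0<+\infty$. So they converge to some $\hat x\in F$.

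For each integer $\kappa\ge2$ and each $\theta'\in(\theta,1)$, Lemma 3 shows that $\sum_r(\theta')^{-r}L_r^R$ has finite mean. Hence $L_r^R$ decays geometrically almost surely. Since the iterates are bounded, $L^R_r=L_r$ for all $r$ once $\kappa$ is large enough. Finally, $\|x^r-\hat x\|\le L_r$.

(ii) By Lemma 1, all the iterates lie in $B_{\kappa\delta}(z)$ and $L_0\le\kappa^2\delta/2$. Let $\eta$ be as in Lemma 4, and let $m$ be the least integer with $\theta^m\le\eta/\kappa^2$. By Lemma 3, $L_m\le\eta\delta$ and $L_{r+m}\le\eta L_r$ for all $r$.

By Lemma 4, each residue class modulo $m$ contains at most $4\kappa^2/\alpha$ indices $r\in[m,r^*)$ with $L_r\ge(1+\alpha)\kappa^2\mu_r$. For all other $r\ge m$,

$$L_{r+1}\le L_r-\frac{\lambda_r\mu_r}{M}\le\Big(1-\frac{\lambda_r}{(1+\alpha)M\kappa^2}\Big)L_r.$$

There are thus at most $m(1+4\kappa^2/\alpha)$ exceptional indices. Since $L_r$ is non-increasing and every factor in (6) is at least $1/2$, (6) follows. ■

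The factor obtained in [4, Theorem 11] involves $\lambda(2-\lambda)/M^2$, and so degenerates as $\lambda\to2$. The factor in (6) involves $\lambda/M$, and it is optimal.

**Example 6** Let $e_0,\dots,e_{n-1}$ be orthonormal and $1/\kappa<\gamma<1/\sqrt2$. Consider the constraints

$$\big(\gamma e_0+\sqrt{1-\gamma^2}\,e_i\big)^\top x\ge1-t\qquad(1\le i<n,\ t\ge0),$$

and $x^0=0_n$. The assumptions of Theorem 5(ii) hold with $z=(1+\delta)e_0/\gamma$ and a large $\delta$ independent of $n$. At step $r$, select $i=r+1$ and the value of $t$ giving $\varepsilon_r=\mu_r/M$. Distinct normals have inner product $\gamma^2$, so the unused ones remain the most violated. Hence, for $r<n-1$,

$$\|x^r-\hat x\|\ge\mu_r=\prod_{k<r}(1-\lambda_k\gamma^2/M).$$

Since $\gamma$ may be arbitrarily close to $1/\kappa$, (6) fails for every $C$ independent of $n$ if $1+\alpha$ is replaced by a number slightly smaller than $1$.

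## 4 Termination of RASRA

### 4.1 Long steps

A parameter $\lambda_r\ge(1+\alpha)M\kappa^2$ forces condition (iii) of Lemma 4. Under the moment condition such parameters are so rare that the iterates usually contract a great deal between two of them, which provides condition (ii). This leads to the upper bound in (3).

**Theorem 7 (Dimension-free termination)** *Consider RASRA with $\mathbb E(\lambda-1)^2\le1$. Let $B_\delta(z)\subset F$, $\|x^0-z\|\le R:=\kappa\delta$ and $\alpha\in(0,1)$, and assume that*

$$p:=\mathbb P\big(\lambda\ge(1+\alpha)M\kappa^2\big)>0.$$

*There is a constant $C_\alpha$, depending only on $\alpha$, with the following properties.*

*(i) If $F\subset B_R(z)$, then $\mathbb Er^*\le C_\alpha\kappa^2/p$.*

*(ii) Whether or not $F$ is bounded, for all $k\ge1$,*

$$\mathbb P(r^*>k)\le\frac{\|x^0-z\|^2}{R^2}+\frac{C_\alpha\kappa^2}{pk}.$$

*In particular, if $\lambda$ is also unbounded, RASRA terminates almost surely on every problem with $\dim F=n$, for every $M$ and $x^0$.*

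**Proof.** Put $K:=(1+\alpha)M\kappa^2$ and $\nu:=\mathbb E\lambda$. Since $pK^2\le\mathbb E\lambda^2\le2\nu$, we have

$$M/\nu\le2/(p\kappa^4).\tag{7}$$

Define

$$\eta:=\frac{\alpha}{20\kappa^2},\qquad J:=\Big\lfloor\frac{4\kappa^2}\alpha\Big\rfloor+1,\qquad\omega:=\frac{\eta\delta}{64\kappa^2},\qquad\theta:=1-\frac{\nu}{8M\kappa^2}.$$

Let $m$ be the least integer with $16\kappa^2\theta^m\le\eta/(4J)$. By (7),

$$m\le1+\frac{16}{p\kappa^2}\log\frac{6400\kappa^6}{\alpha^2}\le\frac{C'_\alpha}p,\tag{8}$$

where $C'_\alpha$ depends only on $\alpha$. Let $r^\sharp$ be the first $r$ such that $x^r\in F$ or $\|x^r-z\|>\kappa(\delta+\mu_r)$. We shall prove that $\mathbb Er^\sharp\le C_\alpha\kappa^2/p$.

We start an *attempt* at an index $\rho_0<r^\sharp$ whenever $\mu_{\rho_0}\le\omega$ and no earlier attempt is in progress. Let $\rho_1$ be the first $r\ge\rho_0$ with $\lambda_r\ge K$. For $1\le i<J$, let $\rho_{i+1}$ be the first $r\ge\rho_i+1+m$ with $\lambda_r\ge K$. The attempt occupies the indices from $\rho_0$ to $\rho_J$. Given $\mathcal F_{\rho_0}$, their expected number is at most $J(m+1/p)$. We claim that

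$$\mathbb P(r^*\le\rho_J\mid\mathcal F_{\rho_0})\ge1/2.\tag{9}$$

Apply Lemma 3, with $2\kappa$ in place of $\kappa$, to the run restarted at $\rho_0$. Denote by $\sigma$ and $L'_r$ the corresponding stopping index and truncated lengths. Since $\mathbb E[L'_{\rho_0}\mid\mathcal F_{\rho_0}]\le8\kappa^2\omega=\eta\delta/8$, the inequality

$$L'_{\rho_0}\le\eta\delta/2\tag{10}$$

fails with conditional probability at most $1/4$. Next, if $1\le i\le J$ and $\rho_i<\sigma$, then

$$L'_{\rho_i}\ge s_{\rho_i}\ge(1+\alpha)\kappa^2\mu_{\rho_i}.\tag{11}$$

As $\varphi$ is $1$-Lipschitz, this gives $\mu_{\rho_i+1}\le\mu_{\rho_i}+s_{\rho_i}\le2s_{\rho_i}$. Lemma 3, at the stopping time $\rho_i+1$, now yields

$$\mathbb E[L'_{\rho_i+1+m}\mid\mathcal F_{\rho_i+1}]\le16\kappa^2\theta^ms_{\rho_i}\le\eta s_{\rho_i}/(4J).$$

Hence each of the inequalities

$$L'_{\rho_{i+1}}\le\eta L'_{\rho_i}\qquad(1\le i<J)\tag{12}$$

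fails with conditional probability at most $1/(4J)$. They are trivial when $\rho_i\ge\sigma$. So (10) and (12) hold together with conditional probability at least $1/2$.

Suppose that they hold. Since $\rho_0<r^\sharp$, we have $\|x^{\rho_0}-z\|\le\kappa(\delta+\omega)\le(1+\eta/2)R$. By (10), all the iterates from index $\rho_0$ up to and including $\sigma$ lie in $B_{(1+\eta)R}(z)$. They never leave $B_{2R}(z)$, so $\sigma=r^*$ and $L'_r=L_r$ for $r\ge\rho_0$. If $r^*>\rho_J$, then (10)–(12) show that $\rho_1,\dots,\rho_J$ satisfy the assumptions of Lemma 4. This contradicts the choice of $J$, and (9) is proved.

By (9), the expected number of attempts is at most $2$. Every index $r<r^\sharp$ outside the attempts has $\mu_r>\omega$, and hence $\mathbb E[s_r\mid\mathcal F_r]\ge\nu\omega/M$. By Lemma 1 and (7), the expected number of such indices is at most

$$\frac M{\nu\omega}\cdot\frac{R^2}{2\delta}=\frac{640M\kappa^6}{\nu\alpha}\le\frac{1280\kappa^2}{\alpha p}.$$

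Together with (8), this gives

$$\mathbb Er^\sharp\le2J\Big(m+\frac1p\Big)+\frac{1280\kappa^2}{\alpha p}\le\frac{C_\alpha\kappa^2}p.$$

In case (i), $r^\sharp=r^*$ by Lemma 2. In general, $r^\sharp<r^*$ implies $\sup_r\|x^r-z\|>R$. By Lemma 1 and the maximal inequality for nonnegative supermartingales, this has probability at most $\|x^0-z\|^2/R^2$. Markov's inequality for $r^\sharp$ then gives (ii). For the last assertion, let $k\to\infty$ and then $\kappa\to\infty$. ■

### 4.2 Moderate steps

If no bound uniform in $n$ is required, much smaller parameters suffice. Put

$$\lambda^*(\kappa):=\frac2{1+\sin2\vartheta},\qquad\text{where }\vartheta:=\arcsin(1/\kappa).$$

A threshold of this form was found by Goffin [5] for finite systems and a fixed parameter. We adapt it to infinite systems, inexact selection and varying parameters by means of the following lemma.

**Lemma 8** *Let $0<\gamma<1/\sqrt2$, $c>0$ and $\bar\lambda\in(1,2)$, with $\beta:=2/\bar\lambda-1<2\gamma\sqrt{1-\gamma^2}$. There is $\Delta>0$ with the following property. Let $e,a$ be unit vectors with $e^\top a\ge\gamma$, and let $y$ and $y'=y-sa$ be nonzero. If $e^\top y'\ge0$ and $s\ge\max\{c\|y\|,\bar\lambda a^\top y\}$, then*

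$$e^\top y'/\|y'\|\le e^\top y/\|y\|-\Delta.$$

**Proof.** Put $A:=\|y\|$ and $B:=\|y'\|$. If $B\ge A$, then $e^\top y'/B\le e^\top y'/A\le e^\top y/A-\gamma c$.

Assume $B<A$, and put $v:=y/A$, $v':=y'/B$ and $\chi:=v^\top v'$. From $a^\top y'\le0$ we get $\chi A\le B$. In particular $v\ne v'$. The decomposition

$$sa=\tfrac{A+B}2(v-v')+\tfrac{A-B}2(v+v')$$

is orthogonal. So the angle $\psi\in[0,\pi/2)$ between $a$ and $v-v'$ satisfies

$$s^2\cos2\psi=2AB-\chi(A^2+B^2)\ge0,$$

$$s^2\sin2\psi\le A^2-B^2=2s\,a^\top y-s^2\le\beta s^2.$$

Hence $\psi\le\psi_0:=\frac12\arcsin\beta<\arcsin\gamma$, and $\|v-v'\|=2s\cos\psi/(A+B)\ge c/\sqrt2$. The angle between $e$ and $v-v'$ is at most $\pi/2-\arcsin\gamma+\psi_0$. Therefore

$$e^\top(v-v')\ge(c/\sqrt2)\sin(\arcsin\gamma-\psi_0)>0.\ ■$$

**Theorem 9 (Almost sure termination)** *Consider RASRA with $\mathbb E(\lambda-1)^2\le1$, and assume (2). If $\mathbb P(\lambda>M\lambda^*(\kappa))>0$, then $r^*<+\infty$ almost surely. When $\lambda\le2$, the inclusion $F\subset B_{\kappa\delta}(z)$ may be omitted from (2).*

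**Proof.** Choose $\lambda^*(\kappa)<\bar\lambda<\lambda'<2$ with $\mathbb P(\lambda\ge M\lambda')>0$. Then choose $\gamma<1/\kappa$ so close to $1/\kappa$ that Lemma 8 applies with $c=\gamma/2$.

Consider an infinite run with $L_0<+\infty$ and limit $\hat x\in F$; by Theorem 5, almost every infinite run is of this kind. We have $\|\hat x-z\|\le\kappa\delta$, by (2) or, when $\lambda\le2$, by Lemma 1. Let $U$ be the set of cluster points of $\{a_r\}$. By compactness of the unit sphere, $\omega_r:=\sup_{k\ge r}d(a_k,U)\to0$. Passing to the limit in (4), we obtain

$$a^\top(\hat x-y)\le\varphi(y)\qquad(a\in U,\ y\in\mathbb R^n).\tag{13}$$

Taking $y=z$ shows that $\hat x\neq z$, and that $e:=(z-\hat x)/\|z-\hat x\|$ satisfies $e^\top a\ge1/\kappa$ on $U$.

Put $y^r:=\hat x-x^r=\sum_{k\ge r}s_ka_k$. For large $r$ we have $e^\top a_r\ge\gamma$, and hence $e^\top y^r\ge\gamma L_r>0$. By (13),

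$$a_k^\top y^r\le\mu_r+\omega_r\|y^r\|\qquad(k\ge r).$$

Multiplying by $s_k$ and summing, we get $\|y^r\|^2\le\gamma^{-1}\|y^r\|(\mu_r+\omega_r\|y^r\|)$. Thus, for large $r$,

$$\mu_r\ge\gamma\|y^r\|/2,\qquad a_r^\top y^r\le(1+2\omega_r/\gamma)\mu_r.$$

If $r$ is large and $\lambda_r\ge M\lambda'$, then $s_r\ge\lambda'\mu_r\ge\max\{c\|y^r\|,\bar\lambda a_r^\top y^r\}$. By Lemma 8, the number $e^\top y^r/\|y^r\|\in[0,1]$ decreases by at least $\Delta$ at such a step. So, from some index on, there cannot be more than $1/\Delta$ consecutive parameters $\lambda_r\ge M\lambda'$. Almost surely, however, arbitrarily long blocks of such parameters occur arbitrarily late. Hence infinite runs have probability zero. ■

For the uniform distribution on $[\nu,2]$ used in [4], the condition of Theorem 9 reads $M<1+2\sqrt{\kappa^2-1}/\kappa^2$. Thus, for every full-dimensional problem and every starting point, that algorithm terminates almost surely once $M>1$ is close enough to $1$. The threshold cannot be lowered.

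**Example 10** Suppose that $\lambda\le\Lambda<M\lambda^*(\kappa)$. Choose $\psi\in(\vartheta,\pi/4)$ with $\Lambda/M\le2/(1+\sin2\psi)$. In $\mathbb R^2$, take the constraints

$$\pm x_1\cos\psi+x_2\sin\psi\ge-t\qquad(t\ge0),$$

together with the supporting half-planes of $B_{\kappa\delta}(z)$, where $z=(0,\delta/\sin\psi)$. The origin is interior to this ball, and (2) holds for $x^0$ near the origin.

Let $x^r=(-P,-H)$, with $0\le P\le H$ and $H>0$ small; the case $-H\le P\le0$ is symmetric. Then

$$\mu_r=P\cos\psi+H\sin\psi\le(P+H)(\cos\psi+\sin\psi)/2.$$

Select the normal $(\cos\psi,\sin\psi)$ with $\varepsilon_r=\mu_r/M$, so that $s_r(\cos\psi+\sin\psi)\le P+H$. The new values $P'=P-s_r\cos\psi$ and $H'=H-s_r\sin\psi$ satisfy $H'+P'\ge0$ and $H'-P'>0$. Hence $|P'|\le H'$ and $0<H'<H$, and the run never ends.

## 5 Lower bounds

In the two constructions below, the system is fixed before any parameter is drawn. As in the classical oracle lower bounds [10], each step uses a new orthogonal direction. Here the system must also provide for the different values that the parameters may take.

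**Theorem 11 (Lower bound)** *For every distribution of $\lambda>0$ and every $\alpha\in(0,1)$,*

$$W(\kappa,M)\ge\frac{\alpha\kappa^2}{16q},\qquad\text{where }q:=\mathbb P\big(\lambda\ge(1-\alpha)M\kappa^2\big).$$

**Proof.** Put $J:=\lceil\alpha\kappa^2/2\rceil$, and choose a real $h<\kappa^2$ with $h-(J-1)>(1-\alpha/2)\kappa^2$. For $0\le j<J$, let $g_j:=1/(h-j)$. Then $g_j<1/2$ and $M/g_j\ge(1-\alpha)M\kappa^2$.

Let $N\ge0$ be an integer with $Nq\le J/4$. Choose $\xi\in(0,1/2)$ so small that, with probability at least $7/8$, none of $\lambda_0,\dots,\lambda_{N-1}$ lies in any of the open intervals $\big((1-2\xi)M/g_j,\ M/g_j\big)$. This is possible because these intervals decrease to the empty set as $\xi\to0$.

*The system.* Choose $m_0$ with $(1-\xi)^{m_0}\le\xi^{N+1}$. Take a rooted tree of depth $J$ in which every node of depth less than $J$ has $m_0(N+1)$ children. Each child $f$ carries a label $\tau_f$, and each of the numbers $(1-\xi)^m$, $1\le m\le m_0$, labels $N+1$ children of each such node.

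Associate orthonormal vectors $e_v$ with the nodes. For the root $o$, put $u_o:=\sqrt{g_0}\,e_o$. For a child $f$ of a node $v$ of depth $j$, put

$$a_f:=u_v+\sqrt{1-g_j}\,e_f,\qquad u_f:=u_v-\frac{g_j}{\sqrt{1-g_j}}\,e_f.$$

Since $g_{j+1}=g_j/(1-g_j)$, induction gives $\|u_v\|^2=g_j$ at depth $j<J$. Hence $\|a_f\|=1$, and for $f\ne f'$,

$$a_f^\top a_{f'}=\begin{cases}0,&\text{if one node is an ancestor of the other,}\\ g_j,&\text{otherwise, where }j\text{ is the depth of their last common ancestor.}\end{cases}\tag{14}$$

Let $b_f$ be $1$ minus the sum of the labels of the proper ancestors of $f$ other than $o$. The system consists of the constraints $a_f^\top x\ge b_f-t$, for $f\ne o$ and $t\ge0$, and of the supporting half-spaces of $B_{\kappa\delta}(z)$, where $z:=(1+\delta)\sqrt h\,e_o$.

As $a_f^\top z=1+\delta\ge b_f+\delta$, the inclusions in (2) hold. Let $x^0=0_n$. Since $\sqrt h<\kappa$, we can take $\delta$ so large that, with probability at least $7/8$,

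$$\lambda_0+\dots+\lambda_{N-1}\le\kappa\delta-\|z\|.$$

In particular, $x^0\in B_{\kappa\delta}(z)$.

*The run.* By Markov's inequality, with probability at least $3/4$, fewer than $J$ of the first $N$ parameters are at least $(1-\alpha)M\kappa^2$. The three events just described hold together with probability at least $1/2$, and we assume that they do.

Write $V_f:=b_f-a_f^\top x^r$. We show by induction on $r\le N$ that there are a node $v$ of depth $j<J$ and a number $\mu\in[\xi^r,1]$ such that:

- (a) $V_f\le\mu$ if $f$ is a proper descendant of $v$, and $V_f\le0$ for every other $f\ne o$.
- (b) All but at most $r$ children $f$ of $v$ are *fresh*. This means that, for every $f'$ in the subtree rooted at $f$, $V_{f'}$ equals $\mu$ minus the sum of the labels on the path from $f$ to $f'$, with $f'$ excluded.

For $r=0$, take $v=o$ and $\mu=1$. The steps below have length $s_k\le\lambda_k$, so the iterates stay in $B_{\kappa\delta}(z)$. Therefore (a) and (b) imply $\mu_r=\mu>0$.

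Let $r<N$. By the choice of the labels, some fresh child $f$ satisfies

$$(1-2\xi)\mu\le\tau_f\le(1-\xi)\mu.$$

Select the constraint with normal $a_f$ and violation $\mu/M$, so that $s_r=\lambda_r\mu/M$. By (14), no violation $V_{f'}$ increases. The violations decrease by $g_js_r$ on the subtrees of the other children of $v$, and by $s_r$ at $f$. On the proper descendants of $f$ they do not change, and there they are at most $\mu-\tau_f$. Two cases are possible.

If $\lambda_r\le(1-2\xi)M/g_j$, then $\mu':=\mu-g_js_r\ge2\xi\mu\ge\mu-\tau_f$. So (a) and (b) hold for the same node $v$ and the number $\mu'$.

If $\lambda_r\ge M/g_j$, then $g_js_r\ge\mu$. So (a) and (b) hold for the node $f$ and the number $\mu-\tau_f\ge\xi\mu$. This case occurs fewer than $J$ times, so the depth remains below $J$.

The selection just described depends only on the past. If the induction breaks down, we continue with any most violated constraint. We conclude that $\mathbb Er^*\ge(N+1)/2$. If $q=0$, then $N$ is arbitrary. Otherwise take $N=\lfloor J/(4q)\rfloor$. ■

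Theorems 7 and 11 prove (3). We now show that the moment condition cannot be relaxed.

**Theorem 12 (Necessity of the moment condition)** *If $\mathbb E(\lambda-1)^2>1$, there is $\kappa_0$ such that $W(\kappa,M)=+\infty$ for all $\kappa\ge\kappa_0$ and $M\ge1$.*

**Proof.** Choose $\xi\in(0,1/2)$ such that $Y:=(1-\xi)^4\lambda^2-2\lambda$ has positive, possibly infinite, mean. Since $Y\ge-16$, Fatou's lemma applied to $c^{-2}\log(1+c^2Y)$ gives $c\in(0,1/8)$ with $\mathbb E\log(1+c^2Y)>0$. Let $Y_k$ be the value of $Y$ at $\lambda_k$. By the law of large numbers, there is $\rho\in(0,1]$ such that, with probability at least $3/4$,

$$\prod_{k<r}(1+c^2Y_k)\ge\rho^2\quad\text{for all }r.\tag{15}$$

Let $\kappa\ge\kappa_0:=2/(c\rho\xi)$. Fix $N$, and a compact interval $I\subset(0,+\infty)$ containing $\lambda_0,\dots,\lambda_{N-1}$ with probability at least $3/4$. We construct a problem for which $r^*>N$ whenever both events occur. This gives $W(\kappa,M)\ge N/2$ for all $N$.

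*The system.* Let $\eta>0$ be small, and $E_0:=\mathbb Re_0$. For $0\le r\le N$, let $V_r$ be the finite set of vectors of $E_r$ with norm at most $1$ and coordinates in $\eta\mathbb Z$. Form $E_{r+1}$ from $E_r$ by adding a new orthonormal basis vector $e_{r,v}$ for each $v\in V_r$. In $E_{N+1}\oplus\mathbb Re_*$, consider the constraints $a^\top x\ge-1$ with the unit normals

$$a_{r,v}:=-cv+\sqrt{1-c^2\|v\|^2}\,e_{r,v}\qquad(0\le r\le N,\ v\in V_r),$$

$$\tfrac c2w\pm\sqrt{1-c^2/4}\,e_*\qquad(w\in E_{N+1},\ \|w\|=1).$$

The second family forces $F\subset B_{2/c}(0_n)$. So (2) holds with $z=0_n$, $\delta=1$ and $x^0:=\kappa e_0$.

*The run.* At step $r$ we intend to select $a_r=a_{r,v_r}$, where $v_r$ maximizes $v^\top x^r$ over $V_r$ and vanishes outside the support of $x^r$. If this is not a most violated constraint, we select one that is.

Suppose that the intended selection has been made at steps $0,\dots,r-1$, where $r\le N$. For $k\le r$, the point $x^k\in E_k$ has at most $N+1$ nonzero coordinates. Put $\bar x^k:=x^k/\|x^k\|$. Rounding its coordinates towards zero shows that $v_k^\top\bar x^k\ge1-\eta\sqrt{N+1}$. Hence $v_k=\bar x^k+o(1)$. Here and below, $o(1)$ refers to $\eta\to0$ and is uniform over the runs considered.

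Take $\eta$ so small that $v_k^\top\bar x^k\ge1-\xi$. If $\|x^k\|\ge\rho\kappa$, then $h_k:=-a_k^\top x^k=cv_k^\top x^k\ge1/\xi$. So the violation $\varepsilon_k=h_k-1$ satisfies

$$(1-\xi)^2c\|x^k\|\le\varepsilon_k\le h_k\le c\|x^k\|.\tag{16}$$

For $k<r$ it follows that

$$\|x^{k+1}\|^2=\|x^k\|^2-2\lambda_k\varepsilon_kh_k+\lambda_k^2\varepsilon_k^2\ge(1+c^2Y_k)\|x^k\|^2.$$

By (15) and induction, $\|x^k\|\ge\rho\kappa$ and (16) hold for all $k\le r$. In particular, $x^r\notin F$.

It remains to check that $a_r$ maximizes $-a^\top x^r$. For a normal $a_{k,v}$ not used so far, $-a_{k,v}^\top x^r=cv^\top x^r\le h_r$, because the restriction of $v$ to the support of $x^r$ belongs to $V_r$. The second family gives at most $c\|x^r\|/2<h_r$.

Finally, consider a used normal $a_j$, $j<r$. By (16), the numbers $t_k:=s_k/\|x^k\|$, $k<r$, lie in a compact interval $I'\subset(0,+\infty)$ independent of $\eta$. We have $a_k^\top\bar x^k=-c+o(1)$, and $a_j^\top a_k=-c\,a_j^\top\bar x^k+o(1)$ for $j<k$. With $G(t):=(1-ct)/\sqrt{1-2ct+t^2}$, this gives

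$$a_j^\top\bar x^{j+1}=G(1/t_j)+o(1),\qquad a_j^\top\bar x^{k+1}=G(t_k)\,a_j^\top\bar x^k+o(1)\quad(j<k<r).$$

For all $t>0$ we have $-c<G(t)\le1$. Indeed, if $ct>1$, the first inequality is equivalent to $(1-c^2)(1-2ct)<0$. By compactness, $G(t)$ and $G(1/t)$ lie in $[-c',1]$ for $t\in I'$, for some $c'\in[0,c)$. This interval is closed under multiplication. Therefore $-a_j^\top\bar x^r\le c'+o(1)$, whereas $-a_r^\top\bar x^r=c+o(1)$. For small $\eta$, the intended constraint is thus a most violated one, and the induction continues. ■

**Corollary 13** *(i) For any given $M\ge1$, $W(\kappa,M)$ is finite for all $\kappa\ge2$ if and only if $\lambda$ is unbounded and $\mathbb E(\lambda-1)^2\le1$.*

*(ii) Let $\beta>2$ and $t_0:=2(\beta-2)/(\beta-1)$. If $\mathbb P(\lambda\ge t)=(t_0/t)^\beta$ for $t\ge t_0$, then $W(\kappa,M)=\Theta(M^\beta\kappa^{2\beta+2})$, with constants depending only on $\beta$.*

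*(iii) The infimum of $W(\kappa,M)$ over the distributions with $\mathbb E(\lambda-1)^2\le1$ is $\Theta(M^2\kappa^6)$, with absolute constants.*

**Proof.** Statement (i) follows from Theorems 7, 11 and 12. For the rest we use (3) with $\alpha=1/2$. In (ii) we have $\mathbb E\lambda^2=2\mathbb E\lambda$, so (3) applies and gives the result.

In (iii), the moment condition implies $\mathbb E\lambda^2\le4$. Hence $\mathbb P(\lambda\ge M\kappa^2/2)\le16/(M^2\kappa^4)$, which gives the lower bound. For the upper bound, let $\lambda$ equal $K:=3M\kappa^2/2$ with probability $(K-1)^{-2}$, and $1$ otherwise. ■

## 6 Conclusions

For problems satisfying (2) and distributions with $\mathbb E(\lambda-1)^2\le1$, RASRA converges geometrically almost surely. Its termination is governed by the essential supremum $\Lambda$ of $\lambda$:

| Range of $\Lambda$ | Worst-case behavior |
|---|---|
| $\Lambda<M\lambda^*(\kappa)$ | The run may be infinite, already in the plane. |
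| $M\lambda^*(\kappa)<\Lambda<M\kappa^2$ | Termination is almost sure, but the expected time has no bound in terms of $\kappa$, $M$ and the distribution. |
| $\Lambda>M\kappa^2$ | The expected time obeys the dimension-free bounds (3). |

The two boundary values of $\Lambda$ are not settled here. The lower bounds use large dimensions and unfavorable selections in Step 2, so they need not reflect the behavior of a particular global solver.

Our optimality statements concern independent, identically distributed parameters. A perceptron step tuned to $\delta$ needs only $O(\kappa^2)$ iterations [2, 11]. The distributions of Corollary 13(ii), in contrast, use no information on $\delta$, $\kappa$, $M$ or $n$, and require no change to the algorithm of [4] other than the way its parameter is drawn. Their practical performance remains to be tested.

## References

[1] Agmon, S. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 382-392.

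[2] Bauschke, H.H. & Tung, T.T. (2026). Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265.

[3] Combettes, P.L. & Madariaga, J.I. (2025). A geometric framework for stochastic iterations. arXiv:2504.02761.

[4] Ferrer, A., Goberna, M.A., González-Gutiérrez, E. & Todorov, M.I. (2015). A comparative note on the relaxation algorithms for the linear semi-infinite feasibility problem. Version of November 25, 2015.

[5] Goffin, J.-L. (1980). The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.* 5, 388-414.

[6] Kolobov, V.I., Reich, S. & Zalas, R. (2019). Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. arXiv:1905.05660.

[7] Kolobov, V.I., Reich, S. & Zalas, R. (2021). Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471.

[8] Muramatsu, M., Kitahara, T., Lourenço, B.F., Okuno, T. & Tsuchiya, T. (2018). An oracle-based projection and rescaling algorithm for linear semi-infinite feasibility problems and its application to SDP and SOCP. arXiv:1809.10340.

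[9] Motzkin, T.S. & Schoenberg, I.J. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 393-404.

[10] Nemirovski, A.S. & Yudin, D.B. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

[11] Novikoff, A.B.J. (1962). On convergence proofs on perceptrons. In: *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. 12 (pp. 615-622).

[12] Plotkin, M. (1960). Binary codes with specified minimum distance. *IRE Trans. Inform. Theory* 6, 445-450.

[13] Polyak, B.T. (2001). Random algorithms for solving convex inequalities. In: *Studies in Computational Mathematics*, vol. 8 (pp. 409-422). Amsterdam: Elsevier.
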